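# Tensor Denoising at the Exact Minimax Risk via Capped Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the denoising of a $K$-way tensor that is a sum of $K$ components, the $k$th having rank $r_k$ in mode $k$. Tomioka and Suzuki bounded the error of latent Schatten norm regularization in this model, up to a constant and under an incoherence assumption. We remove the assumption and determine the constant. A polynomial-time estimator that is not told the ranks has mean squared error $(1+o(1))\sigma^2\sum_k r_k/n_k$, provided that this sum is small and no mode dominates the others in size. This is the minimax risk, even among estimators that know the true subspaces. The result follows from an oracle inequality valid for every tensor. We also sharpen the original bound for the original convex estimator, lowering its incoherence term from order $K^2\alpha^2$ to the optimal $K\alpha^2$.

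## 1. Introduction

Multi-way data often superpose effects that are simple along different modes. A recording of size neurons × time × trials, for example, may mix activity confined to a few groups of neurons, to a few time courses, and to a few trial patterns (Pellegrino et al., 2024). No unfolding of such a sum need have low rank. A natural model is

$$\mathcal Y=\mathcal W^*+\mathcal E,\qquad \mathcal W^*=\sum_{k=1}^K\mathcal W^{*(k)},\qquad \operatorname{rank}\mathcal W^{*(k)}_{(k)}\le r_k. \tag{1}$$

The tensors have dimensions $n_1\ge\dots\ge n_K\ge2$, with $K\ge 2$ and $N=\prod_kn_k$ entries. The subscript $(k)$ denotes the mode-$k$ unfolding. The least possible value of $\sum_kr_k$ is now called the *slice rank* (Tao, 2016).

Tomioka and Suzuki (2013) analyzed the *latent approach*, which penalizes the Schatten 1-norm of each component in its own mode. They assumed the incoherence condition

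$$\|\mathcal W^{*(k)}_{(l)}\|_{S_\infty}\le\alpha\qquad(l\ne k), \tag{2}$$

and imposed it on the estimate as well. Their main theorem states that

$$\sum_k\|\hat{\mathcal W}^{(k)}-\mathcal W^{*(k)}\|^2\le c\lambda^2\sum_kr_k\quad\text{if}\quad\lambda\ge2\max_k\|\mathcal E_{(k)}\|_{S_\infty}+\alpha(K-1). \tag{3}$$

For Gaussian noise of variance $\sigma^2$, it yields

$$\frac1N\|\hat{\mathcal W}-\mathcal W^*\|^2\le cK\Bigl(\sigma+K\alpha\sqrt{n_K/N}\Bigr)^2\,\frac{\sum_kr_k}{n_K}. \tag{4}$$

Later, Wimalawarne et al. (2014) weighted the modes by their dimensions and proved excess risk bounds for multitask learning. Zheng and Tomioka (2015) obtained smaller errors for tensors of low rank in all modes at once, again under an incoherence condition. Gryak et al. (2023) tested denoisers motivated by slice rank experimentally. To our knowledge, two questions about model (1) have remained open.

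The first is whether an efficient estimator needs (2). That condition limits the strength of the signal, since it forces $\|\mathcal W^{*(k)}\|^2\le\alpha^2n_l$. Accordingly, (4) grows with the signal and does not vanish with the noise. We prove a bound free of $\alpha$, for all shapes and arbitrary noise.

The second is how small the error can be. Our main result, Theorem 3, replaces (4) by

$$\frac1N\|\hat{\mathcal W}-\mathcal W^*\|^2\le(1+o(1))\,\sigma^2\sum_k\frac{r_k}{n_k}. \tag{5}$$

It applies, for instance, to $n\times\dots\times n$ tensors of any fixed order $K\ge3$ and slice rank $o(n)$. The constant 1 is optimal. We reach it with a new estimator, and we show that the latent approach loses at least a factor $K$.

We also revisit (3) itself. For the same convex program, $\alpha(K-1)$ can be replaced by $\alpha\sqrt{K-1}$, and the resulting dependence on $K$ and $\alpha$ is optimal.

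Section 2 introduces the scaling procedure behind our estimators. Section 3 states the error bounds, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Capped scaling of tensors

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{S_1}$ for the trace norm and $\|\cdot\|_{S_\infty}$ for the spectral norm. The letters $c,c_0,C$ denote universal constants. Put $d_k=N/n_k$. Let $\mathcal S_r$ be the set of tensors with a decomposition as in (1), and define

$$\rho(r)=\sum_kr_k/n_k,\qquad D(r)=\sum_kd_kr_k=N\rho(r).$$

A matrix attached to mode $k$ acts on a tensor through its mode-$k$ fibers. For subspaces $U_k\subseteq\mathbb R^{n_k}$, let $P_{U_k}$ be the orthogonal projection, and set

$$Q_{U_k}=I-P_{U_k},\qquad Q_U=\prod_kQ_{U_k},\qquad \Pi^U_k=P_{U_k}\prod_{l\ne k}Q_{U_l}.$$

The projections $Q_U,\Pi_1^U,\dots,\Pi_K^U$ have mutually orthogonal ranges. A tensor $\mathcal W$ lies in $\mathcal S_r$ exactly when $Q_U\mathcal W=0$ for some $U$ with $\dim U_k\le r_k$. Commuting orthogonal projections satisfy the union bound

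$$I-\prod_j(I-P_j)\preceq\sum_jP_j. \tag{6}$$

### 2.1 The algorithm

The input is a tensor $\mathcal Y\in L_1\otimes\dots\otimes L_K$, where $L_k\subseteq\mathbb R^{n_k}$ are subspaces. The parameters are thresholds $\tau_k>0$, a noise level $s\ge0$ and a tolerance $\gamma\in(0,1)$. We maintain operators $0\prec S_k\preceq I$ on $L_k$ and write

$$g_k=S_k^{1/2},\qquad g=\bigotimes_kg_k,\qquad A_k=\operatorname{range}(I-S_k)\subseteq L_k,$$

$$\Gamma_k=\mathcal Y_{(k)}\Bigl(\bigotimes_{l\ne k}S_l\Bigr)\mathcal Y_{(k)}^\top-s^2\Bigl(\prod_{l\ne k}\operatorname{tr}S_l\Bigr)I,\qquad G_k=g_k\Gamma_kg_k.$$

**Capped scaling.** Start from $S_k=I$. A *sweep* sets $S_k\leftarrow\tau_k\max(\Gamma_k,\tau_k)^{-1}$ for $k=1,\dots,K$ in turn, with the maximum applied to eigenvalues. Return $A=(A_1,\dots,A_K)$ after the first sweep at whose end

$$G_k\preceq(1+\gamma)\tau_kI,\qquad\operatorname{tr}(P_{A_k}G_k)\ge(1-\gamma)\tau_k\dim A_k\qquad\text{for all }k. \tag{7}$$

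If some $L_k$ is zero, all the returned subspaces are zero.

This is a variant of the flip-flop and tensor scaling iterations (Dutilleul, 1999; Bürgisser et al., 2018), whose potential argument we adapt. Franks et al. (2023) used operator scaling with inequality constraints on the marginals to find shrunk subspaces. Zheng and Tomioka (2015) exploited the fact that the noise in the Gram matrix of a wide unfolding is nearly a multiple of the identity.

**Lemma 1.** *Let $\zeta=\frac{\gamma}{2K}\min_k\frac{\tau_k}{\tau_k+2s^2d_k}$. The number of sweeps is at most*

$$2+\frac{3}{\zeta^2\min_k\tau_k}\Bigl(s^2N+n_1\tau_1\bigl(1+\log(1+\|\mathcal Y\|^2/\tau_1)\bigr)\Bigr).$$

*Proof.* See Appendix A. ∎

A sweep consists of matrix products and $O(K)$ symmetric eigendecompositions. Running time is measured in these operations, performed exactly.

### 2.2 An inequality for the scaled tensor

Scaling preserves $\mathcal S_r$ while bringing an arbitrarily strong signal down to the level of the thresholds. The next lemma turns this into an error bound. Its second inequality is an approximate form of the observation that the $G$-stable rank is at most the slice rank (Derksen, 2022).

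**Lemma 2.** *Let $\mathcal T,\mathcal W\in\bigotimes_kL_k$ with $\mathcal W\in\mathcal S_r$, and let $\mathcal X=g\mathcal T$. There are subspaces $Z_k\subseteq L_k$ with $\dim Z_k\le r_k$ such that*

$$\|Q_A\mathcal T\|^2+\max_k\|P_{A_k}\mathcal X\|^2\le\|\mathcal X\|^2\le\|\mathcal T-\mathcal W\|^2+\sum_k\|P_{Z_k}\mathcal X\|^2.$$

*Proof.* We have $Q_Ag=Q_A$ and $Q_AP_{A_k}=0$, which gives the first inequality. For the second, choose $U_k\subseteq L_k$ with $\dim U_k\le r_k$ and $Q_U\mathcal W=0$, and let $Z_k=g_kU_k$. Then $Q_Zg\mathcal W=0$, so $\|Q_Z\mathcal X\|=\|Q_Zg(\mathcal T-\mathcal W)\|\le\|\mathcal T-\mathcal W\|$. Now apply (6). ∎

## 3. Main theoretical results

We begin with two deterministic bounds, one with incoherence and one without. We then obtain the exact constant for Gaussian noise and compare it with the latent approach. The section ends with the recovery of individual components.

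### 3.1 Deterministic bounds

Consider the program of Tomioka and Suzuki, with one regularization constant allowed per mode:

$$\min\ \frac12\Bigl\|\mathcal Y-\sum_k\mathcal W^{(k)}\Bigr\|^2+\sum_k\lambda_k\|\mathcal W^{(k)}_{(k)}\|_{S_1}\quad\text{s.t.}\quad\|\mathcal W^{(k)}_{(l)}\|_{S_\infty}\le\alpha\quad(l\ne k). \tag{8}$$

**Theorem 1.** *Assume (1), (2) and $\lambda_k\ge2\|\mathcal E_{(k)}\|_{S_\infty}+\alpha\sqrt{K-1}$. Every solution of (8), with $\hat{\mathcal W}=\sum_k\hat{\mathcal W}^{(k)}$, satisfies*

$$\|\hat{\mathcal W}-\mathcal W^*\|^2+\sum_k\|\hat{\mathcal W}^{(k)}-\mathcal W^{*(k)}\|^2\le c\sum_k\lambda_k^2r_k.$$

*Proof.* See Appendix B. ∎

Section 3.4 shows that the components cannot be estimated with a smaller term in $\alpha$. For their sum, capped scaling removes that term.

**Theorem 2.** *Let $\mathcal Y=\mathcal W^*+\mathcal E$, where $\mathcal W^*$ is arbitrary and $\|\mathcal E_{(k)}\|_{S_\infty}\le\xi_k$ for given $\xi_k>0$. Run capped scaling on $\mathcal Y$ with $s=0$, $\gamma=1/2$ and $\tau_k=8K\xi_k^2$, and let $\hat{\mathcal W}=\mathcal Y-Q_A\mathcal Y$. Then, for all $r$ and all $\mathcal W\in\mathcal S_r$,*

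$$\|\hat{\mathcal W}-\mathcal W^*\|^2\le\|\mathcal W-\mathcal W^*\|^2+18K\sum_k\xi_k^2r_k.$$

*Proof.* Let $\mathcal X=g\mathcal W^*$. Here $G_k$ is the Gram matrix of $(g\mathcal Y)_{(k)}$, and $\|(g\mathcal E)_{(k)}\|_{S_\infty}\le\xi_k$. By (7) and the triangle inequality,

$$\|\mathcal X_{(k)}\|_{S_\infty}^2\le(\sqrt{12K}+1)^2\xi_k^2\le18K\xi_k^2,$$

$$\|P_{A_k}\mathcal X\|^2\ge(2\sqrt K-1)^2\xi_k^2\dim A_k\ge K\xi_k^2\dim A_k.$$

By (6), $\|(I-Q_A)\mathcal E\|^2\le\sum_k\xi_k^2\dim A_k\le\max_k\|P_{A_k}\mathcal X\|^2$. The squared error equals $\|Q_A\mathcal W^*\|^2+\|(I-Q_A)\mathcal E\|^2$, so Lemma 2 with $\mathcal T=\mathcal W^*$ finishes the proof. ∎

### 3.2 Gaussian noise

The factor $K$ in Theorem 2 arises because Lemma 2 has a maximum over modes on the left and a sum on the right. To avoid it, we first cut the tensor into orthogonal blocks, one per mode. In the $k$th block we lower the thresholds of all other modes, so that only mode $k$ matters on either side of the lemma.

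Fix $\varepsilon\in(0,1/20]$, and use $s=\sigma$ and $\gamma=\varepsilon$ throughout.

1. Run capped scaling on $\mathcal Y$ with $\tau_l=\varepsilon\sigma^2d_l$ for all $l$. Call the output $V$, and write $\Pi_k=\Pi_k^V$.
2. For each $k$, run it on $\Pi_k\mathcal Y$, with $L_k=V_k$ and $L_l=V_l^\perp$ for $l\ne k$. Use $\tau_k=\sigma^2d_k$, and $\tau_l=(\varepsilon/K)\sigma^2d_l$ for $l\ne k$. Call the output $A^k=(A^k_1,\dots,A^k_K)$.
3. Return
$$\hat{\mathcal W}=\mathcal Y-Q_V\mathcal Y-\sum_kQ_{A^k}\Pi_k\mathcal Y. \tag{9}$$

**Theorem 3.** *Let $\mathcal Y=\mathcal W^*+\mathcal E$, where $\mathcal W^*$ is any fixed tensor and $\mathcal E$ has independent $N(0,\sigma^2)$ entries. Suppose that $N\ge c_0K^7\varepsilon^{-4}n_1^2$. With probability at least $1-e^{-n_1}$, the estimator (9) satisfies*

$$\frac1N\|\hat{\mathcal W}-\mathcal W^*\|^2\le\Bigl(1+c\varepsilon+\frac{cK^2\omega}{\varepsilon^2}\Bigr)\sigma^2\omega,\qquad\omega=\inf_{r,\ \mathcal W\in\mathcal S_r}\Bigl\{\frac{\|\mathcal W-\mathcal W^*\|^2}{N\sigma^2}+\rho(r)\Bigr\}.$$

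*Proof.* See Appendix C. ∎

The theorem requires no incoherence, no spectral gap, and no upper or lower bound on the signal. By Lemma 1, each of the $K+1$ runs takes $O((K/\varepsilon)^5n_1\log(2+\|\mathcal Y\|/\sigma))$ sweeps. In model (1) we have $\omega\le\rho(r)$, which gives the precise form of (5).

**Corollary 1.** *Consider a sequence of problems and numbers $\bar\rho$ with $K^7n_1^2/N\to0$ and $K^2\bar\rho\to0$. Take $\varepsilon=\max\{(K^2\bar\rho)^{1/3},(c_0K^7n_1^2/N)^{1/4}\}$. Uniformly over $r$ with $0<\rho(r)\le\bar\rho$, both*

$$\sup_{\mathcal W^*\in\mathcal S_r}\frac{\mathbb E\|\hat{\mathcal W}-\mathcal W^*\|^2}{N}\qquad\text{and}\qquad\inf_{\tilde{\mathcal W}}\sup_{\mathcal W^*\in\mathcal S_r}\frac{\mathbb E\|\tilde{\mathcal W}-\mathcal W^*\|^2}{N}$$

*equal $(1+o(1))\sigma^2\rho(r)$. The infimum is over all estimators.*

*Proof.* For fixed $U$ with $\dim U_k=r_k$, the class $\mathcal S_r$ contains the linear space $\ker Q_U$. Its dimension is $N-\prod_k(n_k-r_k)\ge N(\rho-\rho^2/2)$, where $\rho=\rho(r)$. The minimax risk for a Gaussian mean in a linear space is $\sigma^2$ times the dimension. This proves the lower bound, even when $U$ is known.

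For the upper bound, only the exceptional event in Theorem 3 remains to be handled. In each run, with input $\mathcal Y'$, (7) gives

$$\|Q_A\mathcal Y'\|^2\le\|g\mathcal Y'\|^2\le\operatorname{tr}G_1+\sigma^2N\le3\sigma^2N.$$

Thus $\|\mathcal Y-\hat{\mathcal W}\|^2\le3(K+1)\sigma^2N$ always. By Cauchy–Schwarz, the exceptional event contributes at most $CK\sigma^2e^{-n_1/2}$ to the normalized risk. This is $o(\sigma^2\rho)$, since $\rho\ge1/n_1$ and $K^2/n_1\le K^2\bar\rho\to0$. ∎

### 3.3 Comparison with the latent approach

Without (2), the latent approach is (8) with a common $\lambda$ and no constraints. It does not satisfy Corollary 1 for any choice of $\lambda$.

**Proposition 1.** *Let $n_k=n$ for all $k$, let $\mathcal U=e_1^{\otimes K}$, and let $\mathcal W^*=t\,\mathcal U$. Under Gaussian noise and for every fixed $\lambda>0$, the unconstrained latent estimator satisfies*

$$\liminf_{t\to\infty}\mathbb E\|\hat{\mathcal W}-\mathcal W^*\|^2\ge\sigma^2\bigl(n^K-(n-1)^K\bigr).$$

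*Proof.* The dual of the latent norm is the largest spectral norm of an unfolding (Tomioka and Suzuki, 2013, Lemma 1). Hence $\mathcal Z=\mathcal Y-\hat{\mathcal W}$ is the Euclidean projection of $\mathcal Y$ onto the bounded set $\{\max_k\|\mathcal Z_{(k)}\|_{S_\infty}\le\lambda\}$. This set contains $\lambda\mathcal U$, so $\langle t\mathcal U+\mathcal E-\mathcal Z,\lambda\mathcal U-\mathcal Z\rangle\le0$.

For fixed $\mathcal E$, it follows that $t(\lambda-\mathcal Z_{1\cdots1})$ stays bounded, so $\mathcal Z_{1\cdots1}\to\lambda$. The first row of each unfolding has norm at most $\lambda$. Therefore every other entry of $\mathcal Z$ with some index equal to 1 tends to zero. Apply Fatou's lemma to the $n^K-(n-1)^K$ entries of $\hat{\mathcal W}-\mathcal W^*=\mathcal E-\mathcal Z$ that have such an index. ∎

For fixed $K\ge3$, this lower bound is asymptotic to $K\sigma^2n^{K-1}$. On the same tensors, (9) has risk at most $(1+o(1))\sigma^2n^{K-1}$.

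### 3.4 Discussion on the identifiability

The decomposition in (1) is generally not unique (Tomioka and Suzuki, 2013, Theorem 4). A quantitative version shows that the term $(K-1)\alpha^2\sum_kr_k$ in Theorem 1 is necessary.

**Proposition 2.** *Let $r_1=\dots=r_K=r_0$ and $n_K\ge(K+1)r_0$. For any estimator of the components, some decomposition satisfying (1) and (2) has*

$$\mathbb E\sum_k\|\hat{\mathcal W}^{(k)}-\mathcal W^{*(k)}\|^2\ge(K-1)\alpha^2\sum_kr_k.$$

*Proof.* First let $r_0=1$, and number coordinates from 0. Let $\mathcal B_{kl}=\mathcal B_{lk}$ be the basis tensor with index 0 in modes $k$ and $l$, and index $1+((k+l)\bmod K)$ in all other modes. Put $\Delta^{(k)}=\alpha\sum_{l\ne k}\operatorname{sgn}(l-k)\mathcal B_{kl}$. These tensors sum to zero. Each has rank one in its own mode and squared norm $(K-1)\alpha^2$.

For $j\ne k$, the nonzero entries of $\Delta^{(k)}_{(j)}$ lie in distinct rows. They also lie in distinct columns: given $l\neq l'$, we may assume $l\ne j$, and then $\mathcal B_{kl}$ and $\mathcal B_{kl'}$ have different indices in mode $l$. Hence (2) holds. For general $r_0$, place $r_0$ copies on disjoint index ranges.

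The decompositions $(\Delta^{(k)})_k$ and $(-\Delta^{(k)})_k$ generate the same data, and the average of the two squared errors is at least $\sum_k\|\Delta^{(k)}\|^2$. ∎

When (2) does hold, the procedure of Section 3.2 also recovers the components, without being told $\alpha$.

**Theorem 4.** *In the setting of Theorem 3, assume (1) and (2), and let $\hat{\mathcal W}^{(k)}=P_{A^k_k}\mathcal Y$. With probability at least $1-e^{-n_1}$,*

$$\frac1N\sum_k\|\hat{\mathcal W}^{(k)}-\mathcal W^{*(k)}\|^2\le\Bigl((1+c\varepsilon)\sigma+cK\alpha\sqrt{\frac{n_1}{\varepsilon N}}\Bigr)^2\sum_k\frac{r_k}{n_k}.$$

*Proof.* See Appendix D. ∎

This bound has leading constant 1 on the noise term, while Theorem 1 has the better dependence on $\alpha$.

## 4. Conclusion

A mixture of mode-wise low-rank tensors can be denoised in polynomial time with asymptotically the same worst-case risk as if its subspaces were known. Incoherence is needed only to separate the components, and we have found the optimal order of its cost.

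The exact constant is proved for Gaussian noise of known variance, when $\rho(r)$ is small and $n_1^2$ is small compared with $N$. Outside this range Theorem 2 still removes incoherence, but we do not determine the constant. Ranks proportional to the dimensions, and missing entries, are natural next cases.

## References

- Bürgisser, P., Garg, A., Oliveira, R., Walter, M., and Wigderson, A. Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. *ITCS*, 2018.
- Derksen, H. The G-stable rank for tensors and the cap set problem. *Algebra & Number Theory*, 2022. arXiv:2002.08435.
- Dudley, R. M. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- Dutilleul, P. The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.*, 1999.
- Franks, C., Soma, T., and Goemans, M. X. Shrunk subspaces via operator Sinkhorn iteration. *SODA*, 2023.
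- Gryak, J., Najarian, K., and Derksen, H. Tensor denoising via amplification and stable rank methods. arXiv:2301.03761, 2023.
- Negahban, S., Ravikumar, P., Wainwright, M. J., and Yu, B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *NIPS*, 2009.
- Pellegrino, A., Stein, H., and Cayco-Gajic, N. A. Dimensionality reduction beyond neural subspaces with slice tensor component analysis. *Nature Neuroscience*, 2024.
- Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- Tao, T. A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound. Blog post, 2016.
- Tomioka, R. and Suzuki, T. Convex tensor decomposition via structured Schatten norm regularization. *NIPS*, 2013. Statements are numbered as in arXiv:1303.6370.
- Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
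- Wimalawarne, K., Sugiyama, M., and Tomioka, R. Multitask learning meets tensor factorization: task imputation via convex optimization. *NIPS*, 2014.
- Zheng, Q. and Tomioka, R. Interpolating convex and non-convex tensor decompositions via the subspace norm. *NIPS*, 2015.

# Supplementary material

## A. Proof of Lemma 1

Consider the potential

$$\Phi=\Bigl\langle\mathcal Y,\Bigl(\bigotimes_kS_k\Bigr)\mathcal Y\Bigr\rangle-s^2\prod_k\operatorname{tr}S_k-\sum_k\tau_k\log\det S_k\ \ge\ -s^2N.$$

As a function of $S_k$, it equals $\operatorname{tr}(\Gamma_kS_k)-\tau_k\log\det S_k$ plus a constant. After the very first update, $\Phi\le n_1\tau_1(1+\log(1+\|\mathcal Y\|^2/\tau_1))$.

Suppose an update replaces $S_k$ by $S_k'$. The matrix $\Lambda=\tau_k(S_k')^{-1}-\Gamma_k$ is positive semidefinite, and $\Lambda S_k'=\Lambda$. If $t_j$ are the eigenvalues of $(S_k')^{-1}S_k$, the update lowers $\Phi$ by

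$$\operatorname{tr}\bigl(\Lambda(I-S_k)\bigr)+\tau_k\sum_j(t_j-1-\log t_j).$$

All terms are nonnegative. The decrease is at least $\tau_k\zeta^2/3$ unless every $t_j$ lies in $[e^{-\zeta},e^\zeta]$.

Suppose that all the $t_j$ lie in this interval throughout a sweep. Just after the update of mode $k$, we have $G_k=\min(\Gamma_k,\tau_k)$, so mode $k$ satisfies (7) with tolerance zero. At that moment the definition of $\Gamma_k$ gives $G_k=G^+-G^-$, where

$$0\preceq G^-\preceq s^2d_kI,\qquad0\preceq G^+\preceq(\tau_k+s^2d_k)I.$$

The rest of the sweep leaves $S_k$ unchanged. It keeps each of $G^\pm$ between $e^{-K\zeta}$ and $e^{K\zeta}$ times its former value in the semidefinite order. Hence $G_k$ moves by at most $2K\zeta(\tau_k+2s^2d_k)\le\gamma\tau_k$ in spectral norm, and the algorithm stops.

Every sweep but the last therefore lowers $\Phi$ by at least $\zeta^2\min_k\tau_k/3$. Counting the sweeps after the first proves the lemma. ∎

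## B. Proof of Theorem 1

The new ingredient is the following replacement for Lemma 4 of Tomioka and Suzuki (2013).

**Lemma 3.** *Suppose $\|\Delta^{(k)}_{(l)}\|_{S_\infty}\le\beta$ for all $l\ne k$. Let $\Delta=\sum_k\Delta^{(k)}$, $t=\beta\sqrt{K-1}$ and $H=\sum_k\|\Delta^{(k)}_{(k)}\|_{S_1}$. Then*

$$\sum_k\|\Delta^{(k)}\|^2\le\|\Delta\|^2+3tH.$$

*Proof.* Let $s_{kj}$ be the singular values of $\Delta^{(k)}_{(k)}$, and let $V_k$ be spanned by the left singular vectors with $s_{kj}>t$. Put $\mathcal Z_k=\Pi_k^V\Delta^{(k)}$ and $\mathcal Z=\sum_k\mathcal Z_k$. By (6),

$$\sum_k\|\Delta^{(k)}-\mathcal Z_k\|^2\le\sum_k\Bigl(\|Q_{V_k}\Delta^{(k)}\|^2+\beta^2\sum_{l\ne k}\dim V_l\Bigr)=\sum_{k,j}\min(s_{kj},t)^2\le tH.$$

If $k,k',l$ are distinct, then $(\mathcal Z_k)_{(l)}(\mathcal Z_{k'})_{(l)}^\top=0$, because the mode-$k$ fibers of these tensors lie in $V_k$ and $V_k^\perp$ respectively. Also $\|(\mathcal Z_k)_{(l)}\|_{S_\infty}\le\beta$ for $k\ne l$. Hence $\|\sum_{k\ne l}(\mathcal Z_k)_{(l)}\|_{S_\infty}\le t$, and

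$$\langle\mathcal Z,\Delta\rangle=\|\mathcal Z\|^2+\sum_l\Bigl\langle\sum_{k\ne l}\mathcal Z_k,\Delta^{(l)}\Bigr\rangle\ge\|\mathcal Z\|^2-tH.$$

Since $2\langle\mathcal Z,\Delta\rangle\le\|\mathcal Z\|^2+\|\Delta\|^2$, we get $\|\mathcal Z\|^2\le\|\Delta\|^2+2tH$. Finally, $\sum_k\|\Delta^{(k)}\|^2=\|\mathcal Z\|^2+\sum_k\|\Delta^{(k)}-\mathcal Z_k\|^2$. ∎

*Proof of Theorem 1.* The remainder is the decomposability argument of Negahban et al. (2009). Let $\Delta^{(k)}=\hat{\mathcal W}^{(k)}-\mathcal W^{*(k)}$. Let $\Delta_k''$ be the compression of $\Delta^{(k)}_{(k)}$ to the orthogonal complements of the column and row spaces of $\mathcal W^{*(k)}_{(k)}$, and put $\Delta_k'=\Delta^{(k)}_{(k)}-\Delta_k''$. Then $\operatorname{rank}\Delta_k'\le2r_k$, $\|\Delta'_k\|\le\|\Delta^{(k)}\|$, and

$$\|\hat{\mathcal W}^{(k)}_{(k)}\|_{S_1}\ge\|\mathcal W^{*(k)}_{(k)}\|_{S_1}+\|\Delta_k''\|_{S_1}-\|\Delta_k'\|_{S_1}.$$

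The true components are feasible in (8), and $\langle\mathcal E,\Delta^{(k)}\rangle\le\frac12\lambda_k\|\Delta^{(k)}_{(k)}\|_{S_1}$. Comparing objective values gives

$$\|\Delta\|^2\le\sum_k\lambda_k\bigl(3\|\Delta_k'\|_{S_1}-\|\Delta_k''\|_{S_1}\bigr).$$

With $u=\sum_k\lambda_k\|\Delta_k'\|_{S_1}$, this yields $\|\Delta\|^2\le3u$ and $\sum_k\lambda_k\|\Delta^{(k)}_{(k)}\|_{S_1}\le4u$. Apply Lemma 3 with $\beta=2\alpha$, so that $t\le2\min_k\lambda_k$. It gives $\sum_k\|\Delta^{(k)}\|^2\le27u$. By Cauchy–Schwarz,

$$u^2\le2\Bigl(\sum_k\lambda_k^2r_k\Bigr)\sum_k\|\Delta^{(k)}\|^2\le54u\sum_k\lambda_k^2r_k.$$

Thus $u\le54\sum_k\lambda_k^2r_k$, and the theorem follows. ∎

## C. Proof of Theorem 3

Rescale so that $\sigma=1$, and put $\eta=\varepsilon^2/K^3$. The scalings depend on the noise, so we first control the noise uniformly over them (Lemma 4). We then analyze a single run (Lemma 5).

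For $m\in\mathbb Z_{\ge0}^K$, let $\mathcal M_m$ be the set of operators $M=\bigotimes_lM_l$ with $0\preceq M_l\preceq I$ such that:

- for every $l$, either $\operatorname{rank}M_l\le m_l$ or $\operatorname{rank}(I-M_l)\le m_l$;
- the first alternative holds for at least one $l$.

Every such $M$ has rank at most $D(m)$.

**Lemma 4.** *If $c_0$ is large enough, then with probability at least $1-e^{-n_1}$, for all $m$ and all $M\in\mathcal M_m$,*

$$|\langle\mathcal E,M\mathcal E\rangle-\operatorname{tr}M|\le\eta D(m),\qquad|\langle\mathcal E,M\mathcal W^*\rangle|\le\eta\sqrt{D(m)}\,\|M\mathcal W^*\|.$$

*Proof.* Since $\mathcal M_0=\{0\}$, fix $m\ne0$. Put $\nu=n_1^2/N$, $p=\sum_ln_lm_l$ and $q=\nu D(m)\log(2K)$. Because $\nu d_l\ge n_1\ge n_l$,

$$q\ge n_1\log(2K)\sum_lm_l\ge p\log(2K). \tag{10}$$

*A net of operators.* In a nonzero $M\in\mathcal M_m$, we have $M_l=I$ whenever $m_l=0$. Every other factor equals $F_lF_l^\top$ or $I-F_lF_l^\top$, with $F_l\in\mathbb R^{n_l\times m_l}$ and $\|F_l\|_{S_\infty}\le1$. There are at most $2^p$ patterns of these choices. Let $0<\delta\le1$ and take a $\delta/(2K)$-net for each $F_l$. The volume bound gives a $\delta$-net of $\mathcal M_m$, in spectral norm, with at most $1+(10K/\delta)^p$ elements.

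*A net of directions.* Let $\Theta=\{M\mathcal W^*/\|M\mathcal W^*\|:M\in\mathcal M_m,\ M\mathcal W^*\ne0\}$. The normalization has no uniform Lipschitz bound, so we count sign patterns instead, using the sampling argument of Dudley (1978). Warren (1968) proved that $u\ge p$ real polynomials of degree at most $b$ in $p$ variables realize at most $(4ebu/p)^p$ sign vectors in $\{\pm1\}^u$.

Within one pattern, $M\mathcal W^*$ is a polynomial of degree at most $2K$ in the $p$ entries of the $F_l$. Suppose the pattern yields $J$ points of $\Theta$ at mutual distance at least $\delta$. A standard Gaussian linear functional gives two of them the same sign with probability at most $1-\delta/\pi$. By a union bound, there are $u=p+\lfloor2\pi\delta^{-1}\log J\rfloor$ functionals that assign distinct vectors in $\{\pm1\}^u$ to all $J$ points. Normalization does not affect signs, so $y=J^{1/p}$ satisfies

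$$y\le8eK(1+2\pi\delta^{-1}\log y)\le160K\delta^{-1}\sqrt y.$$

Hence $\Theta$ has a Euclidean $\delta$-net with at most $2^p(160K/\delta)^{2p}$ elements.

*Chaining.* By (10), both sets have $2^{-j}$-nets of logarithmic size at most $Cjq$ for each $j\ge1$. Use $\{0\}$ at level $j=0$. Every element is then a telescoping sum of differences of net points, and the $j$th difference has norm at most $3\cdot2^{-j}$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the Gaussian tail bound state that, for a fixed symmetric operator $Z$ and a fixed tensor $z$, each of

$$|\langle\mathcal E,Z\mathcal E\rangle-\operatorname{tr}Z|\le C\bigl(\|Z\|\sqrt x+\|Z\|_{S_\infty}x\bigr),\qquad|\langle\mathcal E,z\rangle|\le\sqrt{2x}\,\|z\|$$

fails with probability at most $2e^{-x}$. A difference $Z$ of two elements of $\mathcal M_m$ has $\|Z\|\le\sqrt{2D(m)}\,\|Z\|_{S_\infty}$. At level $j$, take $x$ to be a sufficiently large constant multiple of $jq$, and apply a union bound over pairs of net points. Summing over $j$ shows that, with probability at least $1-e^{-3q}$,

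$$\sup_{M\in\mathcal M_m}|\langle\mathcal E,M\mathcal E\rangle-\operatorname{tr}M|\le C\bigl(\sqrt{qD(m)}+q\bigr),\qquad\sup_{z\in\Theta}|\langle\mathcal E,z\rangle|\le C\sqrt q.$$

The hypothesis on $N$ gives $q\le\eta^2D(m)/c_0$, so these are the claimed bounds. At most $K^t$ vectors $m$ have $\sum_lm_l=t$. By (10), the total failure probability is at most $\sum_{t\ge1}K^t(2K)^{-3n_1t}\le e^{-n_1}$. ∎

From now on we work on the event of Lemma 4, and the argument is deterministic. Fix $r$ and $\mathcal W\in\mathcal S_r$, and put $\mathcal R=\mathcal W^*-\mathcal W$.

**Lemma 5.** *Suppose each $L_l$ has dimension or codimension at most $m^0_l$, and let $\Pi$ project onto $\bigotimes_lL_l$. Run capped scaling on $\Pi\mathcal Y$ with $s=1$, $\gamma=\varepsilon$ and $(\varepsilon/K)d_l\le\tau_l\le d_l$. Put*

$$\mathcal X=g\Pi\mathcal W^*,\qquad B=\|\Pi\mathcal R\|^2+\sum_l\tau_lr_l,\qquad\Xi=\varepsilon B+K\eta D(m^0).$$

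*Then*

$$\|Q_A\Pi\mathcal W^*\|^2+\max_l\tau_l\dim A_l\le B+C\Xi. \tag{11}$$

*Moreover, all subspaces $Z_l\subseteq L_l$ with $\dim Z_l\le r_l$ satisfy*

$$\sum_l\|P_{Z_l}\mathcal X\|^2\le\sum_l\tau_lr_l+C\Xi. \tag{12}$$

*Proof.* Let $a=\max_l\tau_l\dim A_l$, $x=\|\mathcal X\|^2$ and $m_l=m_l^0+\dim A_l+r_l$. Then

$$D(m)\le D(m^0)+K^2a/\varepsilon+KB/\varepsilon.$$

Consequently $h=\eta(2D(m)+x)$ satisfies

$$Kh\le2\Xi+2\varepsilon(a+x). \tag{13}$$

Take $Z\subseteq L_k$ with $\dim Z\le m_k$. Let $M_k=g_kP_Zg_k$ and $M_l=S_l$ for $l\ne k$, each extended by zero on the orthogonal complement of its space $L_l$. Then $M=\bigotimes_lM_l$ belongs to $\mathcal M_m$, and

$$\operatorname{tr}(P_ZG_k)=\langle\mathcal Y,M\mathcal Y\rangle-\operatorname{tr}M,\qquad\|M\mathcal W^*\|^2\le\langle\mathcal W^*,M\mathcal W^*\rangle=\|P_Z\mathcal X\|^2\le x.$$

Expanding $\mathcal Y=\mathcal W^*+\mathcal E$ and applying Lemma 4 gives

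$$\bigl|\operatorname{tr}(P_ZG_k)-\|P_Z\mathcal X\|^2\bigr|\le\eta D(m)+2\eta\sqrt{D(m)x}\le h.$$

Together with (7), this yields

$$\sum_l\|P_{Z_l}\mathcal X\|^2\le(1+\varepsilon)\sum_l\tau_lr_l+Kh,\qquad\max_l\|P_{A_l}\mathcal X\|^2\ge(1-\varepsilon)a-h. \tag{14}$$

Apply Lemma 2 to $\mathcal T=\Pi\mathcal W^*$ and to $\Pi\mathcal W\in\mathcal S_r$. We obtain

$$\|Q_A\Pi\mathcal W^*\|^2+(1-\varepsilon)a-h\le x\le(1+\varepsilon)B+Kh. \tag{15}$$

In particular, $a+x\le3x+2h\le6B+5Kh$. Substituting into (13) gives $Kh\le14\Xi+10\varepsilon Kh$. Since $\varepsilon\le1/20$, it follows that $Kh\le28\Xi$, and hence $\varepsilon a\le C\Xi$. Now (15) implies (11), and (14) implies (12). ∎

*Proof of Theorem 3.* Write

$$D=D(r),\qquad\Omega=\|\mathcal R\|^2+D,\qquad v_l=d_l\dim V_l,\qquad a_l^k=d_l\dim A_l^k.$$

Choose $U$ with $Q_U\mathcal W=0$ and $\dim U_l\le r_l$.

*First stage.* Lemma 5 applies with $m^0=0$ and $B=\|\mathcal R\|^2+\varepsilon D\le\Omega$. By (11),

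$$v_l\le C(\|\mathcal R\|^2/\varepsilon+D)\le C\Omega/\varepsilon. \tag{16}$$

Let $U_l'=Q_{V_l}U_l\subseteq V_l^\perp$. The projection $P_{U_l'}$ commutes with $Q_V$, and $Q_V\mathcal X=Q_V\mathcal W^*$. Thus (12) gives

$$\sum_l\|P_{U_l'}Q_V\mathcal W^*\|^2\le C\varepsilon\Omega. \tag{17}$$

Since $Q_{U'}Q_V\mathcal W=0$, (6) and (17) imply

$$\|Q_V\mathcal W^*\|^2\le\|Q_V\mathcal R\|^2+C\varepsilon\Omega. \tag{18}$$

*Second stage.* In the $k$th run, take $m_l^0=\dim V_l$. Then

$$B\le\|\Pi_k\mathcal R\|^2+d_kr_k+\varepsilon D/K,\qquad K\eta D(m^0)\le C\varepsilon\Omega/K,$$

where the second bound uses (16). Set $b_k=\|Q_{A^k}\Pi_k\mathcal W^*\|^2$. By orthogonality, $\|Q_V\mathcal R\|^2+\sum_k\|\Pi_k\mathcal R\|^2\le\|\mathcal R\|^2$. Summing (11) over $k$ and adding (18) therefore gives

$$\|Q_V\mathcal W^*\|^2+\sum_k\Bigl(b_k+\max\Bigl\{a_k^k,\ \frac\varepsilon K\max_{l\ne k}a_l^k\Bigr\}\Bigr)\le(1+C\varepsilon)\Omega. \tag{19}$$

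In particular,

$$\sum_k\sum_{l\ne k}a_l^k\le CK^2\Omega/\varepsilon. \tag{20}$$

*The retained noise.* Since $A_k^k\subseteq V_k$ and $A_l^k\subseteq V_l^\perp$ for $l\ne k$, the projection $Q_{A^k}$ commutes with $\Pi_k$. So $\hat{\mathcal W}=P\mathcal Y$ for the orthogonal projection

$$P=\Bigl(I-Q_V-\sum_k\Pi_k\Bigr)+\sum_k(I-Q_{A^k})\Pi_k,$$

and

$$\|\hat{\mathcal W}-\mathcal W^*\|^2=\|Q_V\mathcal W^*\|^2+\sum_kb_k+\|P\mathcal E\|^2. \tag{21}$$

The first bracket in $P$ projects onto the joint eigenspaces on which at least two of the $P_{V_k}$ equal one. With (6), this gives

$$P\preceq\sum_kP_{A_k^k}+\sum_{k<l}P_{V_k}P_{V_l}+\sum_k\sum_{l\ne k}P_{V_k}P_{A_l^k}.$$

The three kinds of summand have traces $a_k^k$, $v_kv_l/N$ and $v_ka_l^k/N$. They belong to classes $\mathcal M_m$ with $D(m)$ equal to $a_k^k$, $v_k+v_l$ and $v_k+a_l^k$, respectively. Lemma 4, (16), (19) and (20) now give

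$$\|P\mathcal E\|^2\le\sum_ka_k^k+\frac{CK^2\Omega^2}{\varepsilon^2N}+\frac{C\eta K^2\Omega}{\varepsilon}.$$

The last term is at most $C\varepsilon\Omega$. Inserting this bound and (19) into (21), we obtain

$$\|\hat{\mathcal W}-\mathcal W^*\|^2\le\Bigl(1+C\varepsilon+\frac{CK^2\Omega}{\varepsilon^2N}\Bigr)\Omega.$$

The event of Lemma 4 does not depend on $r$ or $\mathcal W$, so we may take the infimum over both. ∎

## D. Proof of Theorem 4

We keep the notation and the event of Appendix C, with $\mathcal W=\mathcal W^*$. Thus $\mathcal R=0$ and $\Omega=D$, and (16) gives $v_l\le CD$. Take $U_l$ to be the column space of $\mathcal W^{*(l)}_{(l)}$. Put

$$P_k=P_{A_k^k},\qquad Z_l^k=V_l+A_l^k+U_l,\qquad J_k=\prod_{l\ne k}Q_{Z_l^k}.$$

Then $J_k\mathcal W^{*(k)}=J_k\mathcal W^*$, so $\hat{\mathcal W}^{(k)}-\mathcal W^{*(k)}=\mathcal F_k+\mathcal H_k$, where

$$\mathcal F_k=P_k\mathcal E-(P_{V_k}-P_k)J_k\mathcal W^*-Q_{V_k}J_k\mathcal W^*,$$

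$$\mathcal H_k=P_k\sum_{l\ne k}\mathcal W^{*(l)}-(I-P_k)(I-J_k)\mathcal W^{*(k)}.$$

The three terms of $\mathcal F_k$ are orthogonal, and we bound them in turn.

- The first has squared norm at most $(1+\eta)a_k^k$, by Lemma 4.
- The second has squared norm at most $b_k$, because $(P_{V_k}-P_k)J_k\preceq Q_{A^k}\Pi_k$.
- The third is, up to sign, $J_kQ_V\mathcal W^*=Q_{V_k}J_k\mathcal W^{*(k)}$. Its mode-$k$ fibers lie in $U_k'$, so its norm is at most $\|P_{U_k'}Q_V\mathcal W^*\|$.

By (17) and (19), $\sum_k\|\mathcal F_k\|^2\le(1+C\varepsilon)D$.

The two terms of $\mathcal H_k$ are also orthogonal. By (2) and (6),

$$\|\mathcal H_k\|^2\le(K-1)^2\alpha^2\dim A_k^k+\alpha^2\sum_{l\ne k}\dim Z_l^k.$$

Using $d_l\ge d_1$, $v_l\le CD$, (19) and (20), we get $\sum_k\|\mathcal H_k\|^2\le CK^2\alpha^2D/(\varepsilon d_1)$. The triangle inequality gives

$$\Bigl(\sum_k\|\hat{\mathcal W}^{(k)}-\mathcal W^{*(k)}\|^2\Bigr)^{1/2}\le\Bigl(1+C\varepsilon+\frac{CK\alpha}{\sqrt{\varepsilon d_1}}\Bigr)\sqrt D.$$

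Substituting $d_1=N/n_1$ and $D=N\rho(r)$, and restoring $\sigma$, proves the theorem. ∎
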